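\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Mh}{\widehat{\mathbf{M}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Yb}{\overline{\mathbf{Y}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}

\title{An Elementary Proof for One-Bit Matrix Completion\\ with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

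\begin{document}
\maketitle

\begin{abstract}
One-bit matrix completion estimates users' preferences from a sample of binary ratings. Li, Wei, Huang, Mao and Wang protect these ratings by flipping them at random, and give a privacy guarantee and a recovery error bound for the resulting estimator. Their error bound is inherited from a theorem of Davenport, Plan, van den Berg and Wootters, which in turn depends on a sharp estimate for the spectral norm of a sparse random matrix. In this paper, we give a short, self-contained proof that uses no spectral norm estimate. We factor each feasible matrix, round the lengths of the factors to integers, and take one union bound. The argument also removes the logarithmic factor from the error bound and makes the failure probability exponentially small. Two formulas in the original statement are false as printed. We give a counterexample to each and prove the corrected statement.
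\end{abstract}

\section{Introduction}

Recommendation systems often learn from feedback that consists of a single bit, such as a like or a dislike. One-bit matrix completion~\cite{dpvw} treats these bits as noisy signs of the entries of a nearly low-rank matrix, and estimates that matrix by constrained maximum likelihood.

Since the feedback is personal, Li {\it et al.}~\cite{li} studied this estimator under differential privacy~(DP). Their principal result~\cite[Theorem 1]{li} concerns input perturbation, where every observed bit is flipped at random before the likelihood is maximized. Its privacy part is a direct calculation. For its recovery part, they check that the analysis of~\cite{dpvw} applies to the flipped bits.

That analysis reduces the problem to bounding $\sup_{\X}\langle\W,\X\rangle$, where $\W$ is a sparse random sign matrix and $\X$ has bounded nuclear norm and bounded entries. It then discards the bound on the entries and passes to the spectral norm of $\W$. This is the expensive step, as it calls for Seginer's theorem~\cite{seginer} and for high moments of the largest row and column norms of $\W$. We observe that the problem is easier if the bound on the entries is kept, because it disposes of exactly those terms that make the spectral norm hard to control.

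Our contributions are the following.
\begin{itemize}
\item We prove the input perturbation theorem from first principles. The spectral norm analysis is replaced by a count of integer vectors and a scalar moment generating function (Lemma~\ref{key}). The two classical inequalities we need are each proved in one paragraph, so Appendix~\ref{proof1} contains the entire argument.
\item We obtain a stronger conclusion. The error bound has no logarithmic factor at any sample size, and the failure probability falls from $C_1/(d_1+d_2)$ to $e^{-(d_1+d_2)}$ for $d_1\times d_2$ matrices.
\item We correct two points in the printed statement: a missing privacy condition for unequal flipping probabilities, and an extra square root in the error bound.
\end{itemize}

Section~\ref{related} discusses earlier work, and Section~\ref{pre} sets up the model. The results are stated in Section~\ref{main}. Section~\ref{examples} gives the counterexamples, and Section~\ref{con} concludes.

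\section{Related Work}\label{related}

This section reviews the existing proofs and credits the ideas that we borrow.

\subsection{One-Bit Matrix Completion}

Davenport {\it et al.}~\cite{dpvw} introduced the estimator and proved upper and lower bounds for its error. Theirs is the closest proof to ours. We keep its outline, namely a comparison of Kullback--Leibler and Hellinger distances, symmetrization, and the contraction principle of Ledoux and Talagrand~\cite{lt}, and we replace its random matrix part. The usual alternatives for that part are also spectral. Foygel and Srebro~\cite{fs} used the matrix Bernstein inequality, which costs a factor $\sqrt{\log(d_1+d_2)}$ even for large samples. Bandeira and van Handel~\cite{bvh} proved sharp norm bounds by comparing trace moments. Liu and Weng~\cite{lw} used sharp matrix concentration to remove logarithms in real-valued completion, under a sample size condition with polylogarithmic factors.

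Our replacement combines three known ideas. Kahn and Szemer\'edi~\cite{fks} bounded a bilinear form over lattice vectors by separating light and heavy pairs of indices; see also Feige and Ofek~\cite{fo}. In their setting, the heavy pairs require a separate discrepancy argument. Srebro and Shraibman~\cite{ss} used Grothendieck's inequality to reduce the max-norm ball to finitely many sign matrices. Cai and Zhou~\cite{cz} applied this to a max-norm constrained one-bit estimator, and Gu\'edon and Vershynin~\cite{gv} used the same inequality to avoid spectral norms of sparse graphs. Finally, Foygel {\it et al.}~\cite{fsss} treated some entries separately in nuclear-norm bounds, selecting them by their sampling probabilities, and exploited bounded losses. Our split is instead determined by the candidate matrix. We are not aware of an earlier proof of Lemma~\ref{key} along these lines.

\subsection{Differential Privacy}

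DP was defined by Dwork {\it et al.}~\cite{dmns}. Flipping a bit at random is the randomized response of Warner~\cite{warner}, and our privacy proof is the standard one for it. Li {\it et al.}~\cite{li} brought this mechanism to one-bit matrix completion, together with objective, gradient and output perturbation.

\section{Preliminaries}\label{pre}

\subsection{Notations}

All matrices are $d_1\times d_2$ unless they are factors of such a matrix, and $d=d_1+d_2$. We write $\|\X\|_*$, $\|\X\|_F$ and $\|\X\|_\infty$ for the nuclear norm, the Frobenius norm and the largest absolute entry, and $\langle\W,\X\rangle=\sum_{i,j}\W_{ij}\X_{ij}$. For a differentiable function $f:[-\alpha,\alpha]\to(0,1)$, let
\[
L_{f,\alpha}=\sup_{|x|\le\alpha}\frac{|f'(x)|}{f(x)(1-f(x))},\qquad
\beta_{f,\alpha}=\sup_{|x|\le\alpha}\frac{f(x)(1-f(x))}{f'(x)^2}.
\]
These quantities are assumed finite wherever they appear in a bound. A random sign is uniform on $\{-1,1\}$.

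\subsection{One-Bit Matrix Completion}

Fix $\alpha>0$ and $r\ge1$, and put $\tau=\alpha\sqrt{rd_1d_2}$ as in~\cite{dpvw,li}. The underlying matrix $\M$ belongs to
\[
\CC=\{\X:\|\X\|_*\le\tau,\ \|\X\|_\infty\le\alpha\}.
\]
This set contains every $\X$ of rank at most $r$ with $\|\X\|_\infty\le\alpha$, since then $\|\X\|_*\le\sqrt r\|\X\|_F$.

Let $0<n\le d_1d_2$ and $q=n/(d_1d_2)$. We allow two models for the observation set $\Omega$. In the \emph{binomial model} of~\cite{dpvw}, each index belongs to $\Omega$ independently with probability $q$. In the \emph{fixed-size model}, $\Omega$ is uniform among the sets of $n$ indices. Given $\Omega$, the ratings $\Y_{ij}\in\{-1,1\}$, $(i,j)\in\Omega$, are independent with $\PP(\Y_{ij}=1)=h(\M_{ij})$. Here $h:[-\alpha,\alpha]\to(0,1)$ is differentiable. The usual choices are the logistic model $h(x)=1/(1+e^{-x})$ and the Gaussian model $h(x)=\Phi(x/\sigma)$.

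\subsection{Differential Privacy}

As in~\cite{li}, it is the value of a rating that is protected.

\begin{definition}[$\epsilon$-Differential Privacy]
A randomized algorithm $\mathcal A$ is $\epsilon$-differentially private if $\PP(\mathcal A(\Y)\in S)\le e^\epsilon\,\PP(\mathcal A(\Y')\in S)$ for every measurable $S$, whenever $\Y$ and $\Y'$ have the same observation set and differ in one rating.
\end{definition}

\section{Privacy-preserving One-Bit Matrix Completion}\label{main}

We first state the main theorem, and then record what its proof gives for two other mechanisms.

\subsection{Private Input Perturbation}

The mechanism of~\cite{li} independently flips each rating $+1$ with probability $p_1$ and each rating $-1$ with probability $p_2$. A perturbed rating $\Yb_{ij}$ then equals $1$ with probability $c(\M_{ij})$, where $c=(1-p_1)h+p_2(1-h)$. The estimator solves
\begin{equation}\label{obj}
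\min_{\X\in\CC}\ \LL(\X),\qquad
\LL(\X)=-\sum_{\substack{(i,j)\in\Omega\\ \Yb_{ij}=1}}\log c(\X_{ij})
-\sum_{\substack{(i,j)\in\Omega\\ \Yb_{ij}=-1}}\log\bigl(1-c(\X_{ij})\bigr).
\end{equation}

\begin{algorithm}[ht]
\caption{Private input perturbation~\cite{li}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Ratings $\Y$ on $\Omega$; flipping probabilities $p_1,p_2$.
\STATE Flip the ratings independently to obtain $\Yb$.
\STATE Using only $\Yb$ and $\Omega$, compute a solution $\Mh$ of~\eqref{obj}.
\ENSURE The estimate $\Mh$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
\emph{i)} Alg.~\ref{alg} is $\epsilon$-differentially private if
\begin{equation}\label{priv}
1-p_2e^\epsilon\le p_1\le(1-p_2)e^\epsilon
\quad\text{and}\quad
1-p_1e^\epsilon\le p_2\le(1-p_1)e^\epsilon.
\end{equation}
For $p_1=p_2=p\in(0,1/2]$, the two conditions coincide and hold with $\epsilon=\log\frac{1-p}{p}$.

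\emph{ii)} Let $\M\in\CC$. In either sampling model, with probability at least $1-e^{-(d_1+d_2)}$, every $\Mh\in\CC$ with $\LL(\Mh)\le\LL(\M)$, and in particular every minimizer of~\eqref{obj}, satisfies
\begin{equation}\label{bound}
\frac{1}{d_1d_2}\|\Mh-\M\|_F^2\le1536\,\alpha L_{c,\alpha}\beta_{c,\alpha}\sqrt{\frac{r(d_1+d_2)}{n}}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{proof1}.
\end{proof}

We now compare this with~\cite[Theorem 1]{li}. For privacy, only the first condition of~\eqref{priv} is listed there. It suffices when $p_1=p_2$, but not in general (Section~\ref{ex1}).

For recovery, the bound there has the form~\eqref{bound} with an unspecified constant and the additional factor $\sqrt{C_{\Omega,\Y}/n}$, where $C_{\Omega,\Y}$ is printed as $\sqrt{n+d_1d_2\log d}$. With this nested square root the bound is false (Section~\ref{ex2}). Deleting the inner root gives the factor $\sqrt{1+d_1d_2\log(d)/n}$, while~\cite[Theorem 1]{dpvw}, on which the proof in~\cite{li} relies, gives $\sqrt{1+d\log(d_1d_2)/n}$. Both factors are at least $1$, so Theorem~\ref{thm} implies both versions.

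The target matrix is denoted by $\M^\star$ in~\cite{li}. We read it as $\M$, in accordance with the proof given there.\footnote{If $\M^\star$ is read as the non-private minimizer, apply Theorem~\ref{thm} again with $p_1=p_2=0$ and use the triangle inequality. Only absolute constants change, because $L_{h,\alpha}\beta_{h,\alpha}\le C/h'(\alpha)\le C/|c'(\alpha)|\le CL_{c,\alpha}\beta_{c,\alpha}$ in both noise models of~\cite{li}. The first inequality holds since $h'/(h(1-h))$ equals $1$ in the logistic model and, by the Mills ratio bounds, is of order $(1+|x|/\sigma)/\sigma$ in the Gaussian model.}
As in that paper, the recovery guarantee concerns the minimizer and not a particular solver, since $\LL$ need not be convex.

To see the privacy-accuracy trade-off, take $p_1=p_2=p=1/(1+e^\epsilon)$, so that $1-2p=\tanh(\epsilon/2)$. Then $c'=(1-2p)h'$ and $h(1-h)\le c(1-c)\le1/4$. In the logistic and Gaussian models, the right side of~\eqref{bound} is therefore at most
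\[
\frac{384\,\alpha L_{h,\alpha}}{h'(\alpha)^2}\,\coth(\epsilon/2)\sqrt{\frac{rd}{n}}.
\]

\subsection{Objective and Output Perturbation}

The other two recovery bounds of~\cite{li} concern Laplace noise added to the objective or to the output. Our proof also bounds the error of these mechanisms. We make no claim about their privacy.

\begin{corollary}\label{cor}
Let $\M\in\CC$, $p_1=p_2=0$ and $\eta=1536\,\alpha\beta_{h,\alpha}\sqrt{rd/n}$. Let $\HH$ be independent of the data, with i.i.d.\ centered Laplace entries of scale $\nu$.

\emph{i)} With probability at least $1-2e^{-d}$, every minimizer $\Mh$ of $\LL(\X)-\frac12\sum_{(i,j)\in\Omega}\HH_{ij}\X_{ij}$ over $\CC$ satisfies $\|\Mh-\M\|_F^2/(d_1d_2)\le(L_{h,\alpha}+\nu)\eta$.

\emph{ii)} With probability at least $1-2/d$, every minimizer $\Mh$ of~\eqref{obj} satisfies
$\|\Mh+\HH-\M\|_F^2/(d_1d_2)\le2L_{h,\alpha}\eta+18\nu^2\log^2d$.
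\end{corollary}

\begin{proof}
See Appendix~\ref{proof2}.
\end{proof}

With $\nu=2\alpha/\epsilon$, part ii) gives the noise term of~\cite[Theorem 4]{li}. With $\nu\le L_{h,\alpha}/\epsilon$ and $\epsilon\ge1$, the noise in part i) costs at most a factor of two. For smaller $\epsilon$, we do not claim the noise term of order $\epsilon^{-1}n^{-1/3}$ printed in~\cite[Theorem 2]{li}.

\section{Examples}\label{examples}

One family of instances shows that both corrections are necessary. Take the logistic model with $p_1+p_2<1$, let $d_2=r\le d_1$, and observe all $n=d_1r$ entries. Every matrix has rank at most $r$, so $\CC$ is the whole cube $\{\|\X\|_\infty\le\alpha\}$. Problem~\eqref{obj} then separates over the entries. Since $c$ is strictly increasing, its unique solution is $\Mh=\alpha\Yb$.

\subsection{The Privacy Condition}\label{ex1}

Let $e^\epsilon=2$, $p_1=1/10$ and $p_2=1/2$. The first condition of~\eqref{priv} reads $0\le1/10\le1$ and holds. However, the event $\Mh_{11}=-\alpha$ has probability $1/2$ if $\Y_{11}=-1$ and probability $1/10$ if $\Y_{11}=1$. The ratio is $5>e^\epsilon$. More generally, $\Mh$ determines $\Yb$ in this family, so each inequality in~\eqref{priv} is necessary.

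\subsection{The Recovery Bound}\label{ex2}

Let $\M=\mathbf 0$, and fix $\alpha$, $r$ and $p_1=p_2=p\in(0,1/2)$. The error $\|\Mh-\M\|_F^2/(d_1d_2)$ always equals $\alpha^2$, and $1\le rd/n\le2$. The printed factor $\sqrt{C_{\Omega,\Y}/n}$ equals $((1+\log d)/n)^{1/4}$, which tends to $0$ as $d_1\to\infty$. Hence the printed bound fails with probability one for large $d_1$, whereas~\eqref{bound} has the correct order. Measuring the error from the non-private minimizer $\alpha\Y$ does not help, since that error tends to $4p\alpha^2$ in probability.

\section{Conclusion}\label{con}

We have proved the guarantee for one-bit matrix completion with private input perturbation without random matrix theory. Keeping the entrywise constraint reduces the main estimate to a union bound over at most $12^{d_1+d_2}$ pairs of integer vectors, and it also sharpens the result. We have not optimized the constant. A natural next question is whether the same rounding can simplify the proofs of the faster rates known for exactly low-rank matrices.

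\appendix

\section{Proof of Theorem~\ref{thm}}\label{proof1}

The first two lemmas are classical, and we include their proofs so that nothing is taken on trust. The second proof is the Gaussian rounding argument of Rietz~\cite{rietz}; see also Alon and Naor~\cite{an}.

\begin{lemma}[Contraction~\cite{lt}]\label{contr}
Let $\phi_k,g_k$ be finitely many bounded functions on $\CC$ with $|\phi_k(\X)|\le|g_k(\X)|$ and $|\phi_k(\X)-\phi_k(\X')|\le|g_k(\X)-g_k(\X')|$ for all $\X,\X'\in\CC$. For independent random signs $s_k$,
\[
\E\exp\Bigl(\sup_{\CC}\sum_ks_k\phi_k\Bigr)\le\E\exp\Bigl(\sup_{\CC}\sum_ks_kg_k\Bigr).
\]
\end{lemma}

\begin{proof}
We replace $\phi_k$ by $g_k$ for one $k$ at a time. Condition on the other signs and let $B$ be the sum of the other terms. Let $P\ge Q$ be the two numbers $\sup_\CC(B\pm g_k)$. It suffices to show $e^x+e^y\le e^P+e^Q$ for all $x=B(\X)+\phi_k(\X)$ and $y=B(\X')-\phi_k(\X')$. The first hypothesis gives $x,y\le P$, and the second gives $x+y\le P+Q$. Expanding $(e^P-e^x)(e^P-e^y)\ge0$ yields $e^x+e^y\le e^P+e^{x+y-P}\le e^P+e^Q$.
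\end{proof}

\begin{lemma}[Grothendieck's Inequality]\label{groth}
For any matrix $\A$ and any vectors $\uu_i,\vv_j$ of norm at most $1$ in a real Hilbert space, there are $s_i,s'_j\in\{-1,1\}$ with $\sum_{i,j}\A_{ij}\langle\uu_i,\vv_j\rangle\le4\sum_{i,j}\A_{ij}s_is'_j$.
\end{lemma}

\begin{proof}
Let $G<\infty$ be the supremum of the left side over all such vectors, and let $S$ be the maximum of $\sum\A_{ij}s_is'_j$ over signs. By linearity in each vector, $G$ may be computed over unit vectors in $\mathbb R^d$. For a standard Gaussian $\mathbf z\in\mathbb R^d$ and a unit vector $\uu$, put $\xi_\uu=\operatorname{sgn}\langle\mathbf z,\uu\rangle$ and $\rho_\uu=\langle\mathbf z,\uu\rangle-\sqrt{\pi/2}\,\xi_\uu$. Since $\E[\xi_\uu\langle\mathbf z,\vv\rangle]=\sqrt{2/\pi}\,\langle\uu,\vv\rangle$, we have
\[
\langle\uu,\vv\rangle=\tfrac\pi2\,\E[\xi_\uu\xi_\vv]-\E[\rho_\uu\rho_\vv],
\qquad\text{and in particular}\qquad \E\rho_\uu^2=\tfrac\pi2-1.
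\]
Viewing $\rho_{\uu_i}$ and $-\rho_{\vv_j}$ as vectors in $L^2$ gives $G\le\frac\pi2S+(\frac\pi2-1)G$. Thus $G\le\frac{\pi}{4-\pi}S\le4S$.
\end{proof}

The next lemma takes the place of the spectral norm analysis.

\begin{lemma}\label{key}
Let $n\ge d$ and $\lambda=\frac1{32\alpha}\sqrt{\frac d{rn}}$. If $\W$ has independent, symmetrically distributed entries with $\E e^{|\W_{ij}|}\le1+4q$, then
\[
\E\exp\Bigl(\lambda\sup_{\X\in\CC}\langle\W,\X\rangle\Bigr)\le e^{4d}.
\]
\end{lemma}

\begin{proof}
Put $T=8\sqrt{n/d}$, so that $\lambda=1/(4\alpha\sqrt r\,T)\le1/\alpha$. Define
\[
\psi(w,t)=\begin{cases}wt,&|t|\le1,\\|w|,&|t|>1,\end{cases}
\qquad
\NN=\bigl\{(\va,\vb)\in\mathbb Z^{d_1}\times\mathbb Z^{d_2}:\|\va\|_2^2\le4d_1,\ \|\vb\|_2^2\le4d_2\bigr\}.
\]

\noindent i) {\bf Rounding.} We claim that for every $\W$ and every $\X\in\CC$, some $(\va,\vb)\in\NN$ satisfies
\begin{equation}\label{round}
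\lambda\langle\W,\X\rangle\le\sum_{i,j}\psi(\W_{ij},a_ib_j/T).
\end{equation}
Take a singular value decomposition $\X=\mathbf U\boldsymbol\Sigma\mathbf V^\top$. Let $\uu_i$ and $\vv_j$ be the rows of $\sqrt{d_1/\tau}\,\mathbf U\boldsymbol\Sigma^{1/2}$ and $\sqrt{d_2/\tau}\,\mathbf V\boldsymbol\Sigma^{1/2}$. Then
\[
\lambda\X_{ij}=\frac{\langle\uu_i,\vv_j\rangle}{4T},\qquad
\sum_i\|\uu_i\|_2^2\le d_1,\qquad\sum_j\|\vv_j\|_2^2\le d_2.
\]
The integers $k_i=\lfloor\|\uu_i\|_2\rfloor+1$ and $l_j=\lfloor\|\vv_j\|_2\rfloor+1$ satisfy $\sum k_i^2\le4d_1$ and $\sum l_j^2\le4d_2$, because $(x+1)^2\le2x^2+2$. Call $(i,j)$ \emph{light} if $k_il_j\le T$, and \emph{heavy} otherwise. Apply Lemma~\ref{groth} to the vectors $\uu_i/k_i$ and $\vv_j/l_j$, with $\A_{ij}=\W_{ij}k_il_j/T$ on light pairs and $\A_{ij}=0$ on heavy pairs. Setting $a_i=s_ik_i$ and $b_j=s'_jl_j$, we get $(\va,\vb)\in\NN$ and
\[
\lambda\sum_{\text{light}}\W_{ij}\X_{ij}\le\sum_{\text{light}}\W_{ij}\,a_ib_j/T.
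\]
On a heavy pair, $|\X_{ij}|\le\alpha$ gives $\lambda\W_{ij}\X_{ij}\le|\W_{ij}|$. This proves~\eqref{round}.

\medskip
\noindent ii) {\bf The union bound.} For every real $t$,
\[
\E e^{\psi(\W_{ij},t)}\le1+t^2\,\E\bigl[e^{|\W_{ij}|}-1\bigr]\le e^{4qt^2}.
\]
The first inequality is immediate for $|t|>1$. For $|t|\le1$, it follows from symmetry and the power series bound $\cosh(tw)-1\le t^2(e^{|w|}-1)$. By~\eqref{round} and independence,
\[
\E\exp\Bigl(\lambda\sup_{\X\in\CC}\langle\W,\X\rangle\Bigr)
\le\sum_{(\va,\vb)\in\NN}\exp\Bigl(\frac{4q\|\va\|_2^2\|\vb\|_2^2}{T^2}\Bigr)
\le|\NN|\,e^{64n/T^2}=|\NN|\,e^d.
\]
By the Cauchy--Schwarz inequality, $\|\va\|_1+\|\vb\|_1\le2d$ on $\NN$. Since $\sum_{m\in\mathbb Z}2^{-|m|}=3$, we conclude that $|\NN|\le\sum_{\mathbf x\in\mathbb Z^d}2^{2d-\|\mathbf x\|_1}=12^d\le e^{3d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We prove privacy in the first step and the recovery bound in the remaining three.

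\medskip
\noindent i) {\bf Privacy.} A perturbed rating takes the values $(1,-1)$ with probabilities $(1-p_1,p_1)$ if the true rating is $1$, and $(p_2,1-p_2)$ if it is $-1$. Condition~\eqref{priv} says exactly that each of these vectors is at most $e^\epsilon$ times the other. By independence, changing one rating multiplies the probability of any value of $\Yb$ by at most $e^\epsilon$. Weighting by $\PP(\Mh\in S\mid\Yb)$ and summing over the values of $\Yb$ proves privacy. For $p_1=p_2=p\in(0,1/2]$, condition~\eqref{priv} reduces to $e^\epsilon\ge(1-p)/p$.

\medskip
Now write $L=L_{c,\alpha}$ and $\beta=\beta_{c,\alpha}$. By the mean value theorem, $|c'(x)|\le1/(2\alpha)$ for some $x$, so $L\beta\ge1/|c'(x)|\ge2\alpha$. The left side of~\eqref{bound} is thus always at most $4\alpha^2\le2\alpha L\beta$, and we may assume $n\ge d$. We work in the binomial model until the last paragraph.

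\medskip
\noindent ii) {\bf The mean.} Set $\Yb_{ij}=0$ outside $\Omega$, so that $\Yb$ has independent entries. Let
\[
f_{ij}(x,1)=\log\frac{c(x)}{c(\M_{ij})},\qquad
f_{ij}(x,-1)=\log\frac{1-c(x)}{1-c(\M_{ij})},\qquad f_{ij}(x,0)=0,
\]
and $F(\X)=\sum_{i,j}f_{ij}(\X_{ij},\Yb_{ij})=\LL(\M)-\LL(\X)$. The function $\theta=\arcsin\sqrt c$ takes values in $(0,\pi/2)$ and satisfies $(\theta')^2=(c')^2/(4c(1-c))\ge1/(4\beta)$. Conditionally on $(i,j)\in\Omega$, Jensen's inequality and $\log\cos t\le-t^2/2$ give
\[
\E f_{ij}(x,\Yb_{ij})\le2\log\E e^{f_{ij}(x,\Yb_{ij})/2}
=2\log\cos\bigl(\theta(x)-\theta(\M_{ij})\bigr)\le-\frac{(x-\M_{ij})^2}{4\beta}.
\]
Therefore
\begin{equation}\label{mean}
\E F(\X)\le-\frac q{4\beta}\|\X-\M\|_F^2.
\end{equation}

\noindent iii) {\bf The deviation.} Let $R=\sup_{\X\in\CC}(F(\X)-\E F(\X))$ and $\mu=\lambda/(2L)$. Take an independent copy $\Yb'$ of $\Yb$ and put
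\[
\phi_{ij}(x)=f_{ij}(x,\Yb_{ij})-f_{ij}(x,\Yb'_{ij}),\qquad
\delta_{ij}=\mathbf 1\{\Yb_{ij}\ne\Yb'_{ij}\}.
\]
Then $\phi_{ij}(\M_{ij})=0$. Moreover $|\phi'_{ij}|\le L\delta_{ij}$, because for $\delta_{ij}=1$ this absolute derivative is $|c'|/c$, $|c'|/(1-c)$ or $|c'|/(c(1-c))$. Exchanging $\Yb_{ij}$ and $\Yb'_{ij}$ preserves the joint law and negates $\phi_{ij}$. Hence multiplying the $\phi_{ij}$ by independent random signs $s_{ij}$ does not change their joint law. Put $\W_{ij}=s_{ij}\delta_{ij}$. We obtain
\[
\E e^{\mu R}
\le\E\exp\Bigl(\mu\sup_{\X\in\CC}\sum_{i,j}s_{ij}\phi_{ij}(\X_{ij})\Bigr)
\le\E\exp\Bigl(\lambda\sup_{\X\in\CC}\Bigl\langle\W,\frac{\X-\M}2\Bigr\rangle\Bigr)
\le e^{4d}.
\]
The first step is Jensen's inequality over $\Yb'$. The second is Lemma~\ref{contr}, applied given $\Yb,\Yb'$ to the functions $\mu\phi_{ij}(\X_{ij})$ and $\mu L\delta_{ij}(\X_{ij}-\M_{ij})$. The third is Lemma~\ref{key}, since $(\X-\M)/2\in\CC$ and $\E e^{|\W_{ij}|}\le1+2q(e-1)\le1+4q$.

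\medskip
\noindent iv) {\bf The error bound.} By Markov's inequality, $R\le6d/\mu=384\,\alpha L\sqrt{rnd}$ except with probability $e^{-2d}$. On this event $-\E F(\X)\le384\,\alpha L\sqrt{rnd}-F(\X)$, so~\eqref{mean} gives
\begin{equation}\label{uniform}
\frac{\|\X-\M\|_F^2}{d_1d_2}\le1536\,\alpha L\beta\sqrt{\frac{rd}n}+\frac{4\beta}n\bigl(\LL(\X)-\LL(\M)\bigr)
\quad\text{for all }\X\in\CC.
\end{equation}
Taking $\X=\Mh$ proves~\eqref{bound}.

The fixed-size model is the binomial model conditioned on $|\Omega|=n$. Since $n$ is the most likely value of $|\Omega|$, this event has probability at least $1/(d_1d_2+1)\ge e^{-d}$. After conditioning, \eqref{uniform} therefore fails with probability at most $e^{-d}$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{proof2}

\begin{proof}
i) As above, we may assume $n\ge d$ and begin with the binomial model. Let $\W_{ij}=\HH_{ij}/(2\nu)$ on $\Omega$ and $\W_{ij}=0$ elsewhere, so that $\E e^{|\W_{ij}|}=1+q$. By minimality, Lemma~\ref{key} and Markov's inequality,
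\[
\LL(\Mh)-\LL(\M)\le2\nu\Bigl\langle\W,\frac{\Mh-\M}2\Bigr\rangle\le\frac{12\nu d}\lambda=384\,\alpha\nu\sqrt{rnd}
\]
except with probability $e^{-2d}$. Substituting into~\eqref{uniform} gives the bound. Conditioning on $|\Omega|=n$ multiplies the total failure probability $2e^{-2d}$ by at most $e^d$.

ii) We have $\PP(\|\HH\|_\infty>3\nu\log d)\le d_1d_2/d^3\le1/d$. The claim follows from Theorem~\ref{thm} and $\|\Mh+\HH-\M\|_F^2\le2\|\Mh-\M\|_F^2+2\|\HH\|_F^2$.
\end{proof}

\end{document}
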